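\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\MSE}{\operatorname{MSE}}
\newcommand{\avg}[1]{\left[\!\left[#1\right]\!\right]}

\begin{document}
\title{POOL-PnPL: Linear-Time Camera Pose Estimation from Points and Lines Beyond Maximum Likelihood, with Exact Minimax Limits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Points and line segments are the standard features for locating a calibrated camera in a known map. The recent FUSE-PnPL estimator runs in linear time and is stated to match both the maximum likelihood (ML) estimator and the Cram\'er--Rao bound (CRB) asymptotically. We show that these two benchmarks differ whenever lines make up a positive fraction of the features, because every endpoint has an unknown position along its line. We then determine the best possible accuracy. For an arbitrary class of endpoint configurations, the local minimax mean squared error over small neighborhoods of the class is given, with its exact constant, by a least favorable Gaussian denoising problem. No independence, exchangeability or convexity is assumed. We also propose POOL-PnPL, which runs in linear time and knows neither the noise variances nor the endpoint distribution. Its asymptotic error is strictly below that of ML in every direction in which ML misses the CRB, and the gain can be arbitrarily large. It attains the CRB when the endpoints are determined by the map lines, and it is minimax among all scenes with the same limiting distribution.
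\end{abstract}

\section{Introduction}
\subsection{Background}
The perspective-$n$-point-and-line (PnPL) problem asks for a camera pose given $n$ point and $m$ line correspondences. When $N=n+m$ is large, one wants an estimator that costs $O(N)$ and has the smallest possible constant in its $1/N$ error.

Zeng \emph{et al.}~\cite{fuse} study this problem with Gaussian noise on image points and segment endpoints. They apply one Gauss--Newton (GN) step to a bias-eliminated initial estimate. Their Theorem~3 and the discussion after it state that the result is asymptotically equivalent to ML and hence attains the CRB.

Lines obstruct this argument. A detected endpoint corresponds to no specified 3D point, so its position along the image line is unknown. That position is the lever arm through which a rotation of the line becomes visible. Each endpoint thus adds an unknown to the Jacobian, and that unknown is measured only once. Classical ML theory does not cover this situation~\cite{ns}.

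\subsection{Related work}
\textbf{PnP and PnPL problems:} EPnP~\cite{epnp} is a standard linear-time solver for points, and it was extended to lines in~\cite{vakhitov}. CPnP~\cite{cpnp} obtained consistency by bias elimination, and \cite{fuse} carried this approach to mixed features. PnP*~\cite{pnpstar} certifies the global ML solution for points under moderate noise. None of these works seeks an asymptotic covariance below that of ML.

\textbf{Nuisance parameters in vision:} ML attains the geometric accuracy bound to leading order as the noise vanishes~\cite{kanatani}. Okatani and Deguchi~\cite{od03,od09} observed that it can be improved at fixed noise, and applied semiparametric and projected-score methods to geometric fitting.

\textbf{Errors-in-variables models:} The excess variance of orthogonal regression is classical~\cite{gleser}. Bickel and Ritov~\cite{br} found the efficient score for linear regression with i.i.d.\ latent covariates. It involves their posterior mean, and our matrix $J$ in~\eqref{J} is the PnPL counterpart of their information bound. Deterministic nuisance sequences are studied in~\cite{nussbaum,bk,pfanzagl,strasser}. In particular, Strasser~\cite{strasser} extends mixture-model bounds to individual sequences for permutation-invariant estimators. We know of no earlier exact minimax formula for an arbitrary class of such sequences.

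\textbf{Borrowed techniques:} Averaging equations within groups goes back to Wald~\cite{wald}. Splitting a Gaussian measurement by adding and subtracting noise is data fission~\cite{fission}. Ignatiadis and Sun~\cite{is} regress one part on the other to learn posterior means. Our passage from an average guarantee to a high-probability one uses the blowing-up idea of information theory~\cite{agk}.

\subsection{Main results}
We keep the measurement model of~\cite{fuse}. The contributions are as follows.
\begin{enumerate}
\item[$(i)$] We compute the asymptotic covariance of ML. It exceeds the CRB when lines form a positive fraction of the features (Proposition~\ref{p:ml}), so the efficiency statement of~\cite{fuse} needs correction in that case. The point-only case is unaffected.
\item[$(ii)$] We give a refinement step that accepts weights computed by any procedure from all the endpoints. We determine its normalized mean squared error (MSE) matrix up to $O(N^{-1/10})$ (Theorem~\ref{t:step}).
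\item[$(iii)$] We obtain a linear-time estimator that dominates ML asymptotically on deterministic scenes, together with a matching lower bound for all estimators (Theorem~\ref{t:main}).
\item[$(iv)$] We find the exact local minimax risk for every class of endpoint configurations (Theorem~\ref{t:class}). As a consequence, the CRB is attainable precisely when the endpoints can be denoised consistently (Corollary~\ref{c:class}).
\end{enumerate}

\section{Preliminaries}
\subsection{Notations}
We write $|\cdot|$ for the Euclidean or Frobenius norm and $\preceq$ for the semidefinite order. The loss matrix $W\succ0$ is fixed and of size $6\times6$. Positive constants $c,C$ may change from line to line. They depend only on the constants in the assumptions and on $W$, and $N$ is taken large enough in terms of these. An event holds \emph{with high probability} (w.h.p.) if it fails with probability at most $CN^{-2}$. Throughout,
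\[
\eta=N^{-2/5},\qquad \alpha=N^{-1/10}.
\]
If $\Pi$ is an orthogonal projector, for example a conditional expectation in $L^2$, and $f$ is in its range, then
\begin{equation}\label{proj}
|\Pi y|^2\ge 2\langle y,f\rangle-|f|^2,
\end{equation}
with equality at $f=\Pi y$. For $J\succ0$,
\begin{equation}\label{var}
\tr(WJ^{-1})=\max_{X\in\R^{6\times6}}\{2\tr(W^{1/2}X)-\tr(X^\top JX)\},
\end{equation}
and the maximizer is $J^{-1}W^{1/2}$.

\subsection{Some tools from probability and statistics}
\textbf{Concentration}~\cite{blm}. If $z$ is standard Gaussian and $\varphi$ is $1$-Lipschitz, then $\Prob(|\varphi(z)-\E\varphi(z)|>t)\le2e^{-t^2/2}$. If independent centered variables satisfy $\sum_i\E|T_i|^q\le q!\,vC^q$ for all integers $q\ge2$, Bernstein's inequality gives $|\sum_iT_i|\le C'(\sqrt{v\log N}+\log N)$ w.h.p.

\textbf{Van Trees inequality}~\cite{gl}. Let a smooth model have Fisher information $I(h)$. Let $h$ have a smooth prior on a cube that vanishes on the boundary and has information matrix $I_0$. Then every estimator satisfies $\E(\hat h-h)(\hat h-h)^\top\succeq(\E I(h)+I_0)^{-1}$.

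\textbf{Minimax theorem}~\cite{fan}. Let $\mathcal K$ be compact and convex, and let $\mathcal D$ be convex. If $f$ is continuous and affine on $\mathcal K$ and concave on $\mathcal D$, then $\min_{\mathcal K}\sup_{\mathcal D}f=\sup_{\mathcal D}\min_{\mathcal K}f$.

\subsection{Rigid transformation}
For a pose $\theta=(R,t)$ and $h\in\R^6$, put $\theta\oplus h=(R\exp(h_{1:3}^\wedge),t+h_{4:6})$. Let $\theta'\ominus\theta$ be the shortest $h$ with $\theta\oplus h=\theta'$. Its norm is a metric on poses. For $|h|,|h'|\le1$, smoothness gives
\begin{equation}\label{chart}
(\theta\oplus h')\ominus(\theta\oplus h)=h'-h+O\big((|h|+|h'|)|h'-h|\big).
\end{equation}
Derivatives at $\theta$ are taken in $h$ at $h=0$. With $\theta^o$ the true pose, we set
\[
\MSE(\hat\theta)=\E\big[(\hat\theta\ominus\theta^o)(\hat\theta\ominus\theta^o)^\top\big].
\]

\section{Problem formulation}
\subsection{Point and line projection models}
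A map point $X_i$ has depth $d_i(\theta)=[RX_i+t]_3$ and image $\bar x_i(\theta)=[RX_i+t]_{1:2}/d_i(\theta)$. A map line is given by two of its points, $w_j=(P_j,Q_j)$. Its image has homogeneous coordinates $\bar l_j(\theta)=(RP_j+t)\times(RQ_j+t)$.

Write $\bar l_j/|[\bar l_j]_{1:2}|=(\nu_j,-c_j)$, and let $\tau_j$ be the unit normal $\nu_j$ turned by $+90^\circ$. Endpoints are indexed by $e=(j,k)$, $k=1,2$, and inherit the quantities of their line. We observe
\begin{equation}\label{model}
x_i=\bar x_i(\theta^o)+\sigma_pz_i,\qquad y_e=y_e^o+\sigma_lz_e,\qquad y_e^o=c_e(\theta^o)\nu_e(\theta^o)+s_e\tau_e(\theta^o),
\end{equation}
where the $z$'s are independent $\mathcal N(0,I_2)$ vectors. The vector $s\in\R^{2m}$ is deterministic and unknown. The noise levels are unknown elements of a known interval $[\sigma_-,\sigma_+]\subset(0,\infty)$. A \emph{scene} consists of a map, $\theta^o$ and $s$.

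The tangential and normal coordinates of an endpoint are
\[
u_e(\theta)=\tau_e(\theta)^\top y_e,\qquad v_e(\theta)=\nu_e(\theta)^\top y_e-c_e(\theta).
\]
Let $D_i=\partial\bar x_i$ and $a_e=-\nabla c_e$, and define $\omega_e\in\R^6$ by $\partial\nu_e=\tau_e\omega_e^\top$. With $g_e(b)=a_e+b\,\omega_e$, we have
\begin{equation}\label{grad}
\nabla v_e=g_e(u_e),\qquad \nabla u_e=-(v_e+c_e)\,\omega_e .
\end{equation}

\subsection{ML problem}
Maximizing the likelihood over $s$ leaves the objective\footnote{The line weights vary with the pose, as in the GN step of~\cite{fuse}. If they are frozen at the true pose, the mean gradient at $\theta^o$ is $\sum_e\nabla\log|[\bar l_e]_{1:2}|$, which is in general of order $N$.}
\begin{equation}\label{ml}
L(\theta)=\sum_i\frac{|x_i-\bar x_i(\theta)|^2}{2\sigma_p^2}+\sum_e\frac{v_e(\theta)^2}{2\sigma_l^2}.
\end{equation}
Define at the true pose
\begin{gather*}
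A^p_N=\frac{\sum_iD_i^\top D_i}{N\sigma_p^2},\qquad A_N=A_N^p+\frac{\sum_eg_e(s_e)g_e(s_e)^\top}{N\sigma_l^2},\\
\Omega_N=\frac1N\sum_e\omega_e\omega_e^\top,\qquad V_N=A_N^{-1}(A_N+\Omega_N)A_N^{-1}.
\end{gather*}
The CRB for the pose, with $s$ as a nuisance parameter, is $A_N^{-1}/N$. To state identifiability, let $y^h=(y,1)$ and $F^o=F_p^o+F_l^o$, where
\[
F_p^o(\theta)=\frac1N\sum_i\big|d_i(\theta)\bar x_i(\theta^o)-[RX_i+t]_{1:2}\big|^2,\qquad F_l^o(\theta)=\frac1N\sum_e\big(\bar l_e(\theta)^\top (y_e^{o})^h\big)^2 .
\]

\begin{assumption}[Regularity]\label{a:reg}
For a constant $\kappa>0$:
(a) $|t^o|,|X_i|,|P_j|,|Q_j|\le1/\kappa$, $d_i(\theta^o)\ge\kappa$ and $|[\bar l_j(\theta^o)]_{1:2}|\ge\kappa$;
(b) $|s|^2\le N/\kappa$ and $A_N\succeq\kappa I$.
\end{assumption}

\begin{assumption}[Pose identifiability]\label{a:id}
The pose $\theta^o$ lies in a known compact semialgebraic set $\Theta$ that does not depend on $N$. Moreover, $|s_e|\le1/\kappa$ for all $e$, and $F^o(\theta)\ge\kappa|\theta\ominus\theta^o|^2$ on $\Theta$.
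\end{assumption}

Assumption~\ref{a:id} is a version of~\cite[Assumption~1]{fuse} that is uniform in $N$. Either $n$ or $m$ may be zero. Half-turn rotations and arbitrarily short segments are allowed. So are planar maps, if $\Theta$ excludes the mirrored solution.

Consider a sequence of scenes with fixed noise levels, uniformly bounded $|s_e|$, and Assumption~\ref{a:reg}(a). It has the \emph{limit} $(\theta^*,\mu_p,\mu_l)$ if $\theta^o\to\theta^*$ and the empirical measures of the $X_i$ and of the $(w_j,s_{j1},s_{j2})$, both normalized by $N$, converge weakly to $\mu_p$ and $\mu_l$. By compactness, some subsequence always has a limit.

Along such a sequence, $A_N^p,A_N,\Omega_N,F^o$ converge to some $A^p,A,\Omega,F^*$. The limit is \emph{identifiable} if $\theta^*$ is interior to $\Theta$, $A\succ0$, and $F^*$ has no other zero in $\Theta$.

\begin{proposition}\label{p:ml}
A sequence with an identifiable limit satisfies Assumptions~\ref{a:reg} and~\ref{a:id} for large $N$, with some $\kappa$. Every consistent sequence of stationary points of~\eqref{ml} satisfies
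\[
\sqrt N(\hat\theta^{\rm ML}\ominus\theta^o)\Rightarrow\mathcal N(0,V),\qquad V=A^{-1}+A^{-1}\Omega A^{-1}.
\]
If $\mu_l\ne0$, then $V\ne A^{-1}$.
\end{proposition}
Appendix~\ref{ap:ml} contains the proof.

\section{Algorithm framework}
ML uses the noisy coordinate $u_e$ as the lever arm in~\eqref{grad}, which produces the term $\Omega$. POOL-PnPL replaces it by a denoised value, in four steps.

\emph{(1) Pilot estimation.} A vanishing random fraction of the features gives estimates $\tilde\theta,\tilde\sigma_p,\tilde\sigma_l$. These features are then discarded.

\emph{(2) Coordinate splitting.} We draw $\xi\sim\mathcal N(0,I_{2m})$ and form
\begin{equation}\label{split}
u=(u_e(\tilde\theta))_e,\qquad u'=u+\alpha\tilde\sigma_l\xi,\qquad u''=u-\tilde\sigma_l\xi/\alpha .
\end{equation}
The copies $u'$ and $u''$ are nearly independent. The normal coordinates $v_e(\tilde\theta)$ are exactly independent of both, given the pilot.

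\emph{(3) Pooling.} Lines with similar values of $(w_j,u_j')$ are placed in the same cell.

\emph{(4) One refinement step.} The Jacobian is built from $u''$ and averaged within cells. One $6\times6$ linear system then gives the pose update.

\section{Consistent estimator design}
Put each feature in the pilot set $\mathcal I$ independently with probability $N^{-1/6}$. Define the polynomials
\begin{align*}
F_p(\theta)&=N^{-5/6}\sum_{i\in\mathcal I}\big|d_i(\theta)x_i-[RX_i+t]_{1:2}\big|^2,& Z_p(\theta)&=\frac2N\sum_{i=1}^nd_i(\theta)^2,\\
F_l(\theta)&=N^{-5/6}\sum_{j\in\mathcal I}\sum_{k=1}^2\big(\bar l_j(\theta)^\top y_{jk}^h\big)^2,& Z_l(\theta)&=\frac2N\sum_{j=1}^m\big|[\bar l_j(\theta)]_{1:2}\big|^2 .
\end{align*}
For $\iota\in\{p,l\}$ we have $\E F_\iota=F_\iota^o+\sigma_\iota^2Z_\iota$. Following the bias-elimination principle of~\cite{cpnp,fuse}, we estimate the last term and subtract it.

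Let $\tilde\sigma_\iota^2$ be the largest $\lambda\in[\sigma_-^2,\sigma_+^2]$ such that $F_\iota+\eta-\lambda Z_\iota\ge0$ on $\Theta$, or $\sigma_-^2$ if there is none. Then take
\[
\tilde\theta\in\arg\min_{\Theta}\ \big(F_p+F_l-\tilde\sigma_p^2Z_p-\tilde\sigma_l^2Z_l\big).
\]

\begin{theorem}\label{t:pilot}
Under Assumptions~\ref{a:reg} and~\ref{a:id}, w.h.p.,
\begin{equation}\label{pilot}
|\theta^o\ominus\tilde\theta|\le C\eta,\qquad n|\tilde\sigma_p^2-\sigma_p^2|+(m+|s|^2)|\tilde\sigma_l^2-\sigma_l^2|\le C\eta N .
\end{equation}
\end{theorem}
The proof is in Appendix~\ref{ap:pilot}.

\section{Asymptotically efficient solution}
\subsection{Refinement with arbitrary weights}
In this subsection the pilot values are deterministic, and $N$ counts the features used for refinement.

Let $G$ be the $(2n+2m)\times6$ matrix with blocks $D_i/\sigma_p$ and rows $g_e(s_e)^\top/\sigma_l$, evaluated at $\theta^o$. Thus $G^\top G=NA_N$. Let $\tilde G(b)$ be the same matrix evaluated at the pilot values, with $b\in\R^{2m}$ in place of $s$. Let $r$ stack the residuals $(x_i-\bar x_i(\tilde\theta))/\tilde\sigma_p$ and $-v_e(\tilde\theta)/\tilde\sigma_l$.

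A \emph{rule} selects a subspace $\mathcal U\subset\R^{2m}$ of dimension at most $N^{1/3}$. It may be any measurable function of $u'$, the map, the pilot values and independent random numbers. Let $\mathcal V$ be spanned by $\mathcal U$ and the line parts of the six columns of $\tilde G(u')$. Let $\Pi$ be the orthogonal projector onto $\R^{2n}\oplus\mathcal V$. The refinement is the instrumental-variable step
\begin{equation}\label{step}
\hat G=\Pi\tilde G(u''),\qquad \hat h=(\hat G^\top\hat G)^{-1}\hat G^\top r,\qquad\hat\theta=\tilde\theta\oplus\hat h .
\end{equation}
If $\hat h$ is undefined or $|\hat h|>1$, we return $\tilde\theta$.

\begin{theorem}\label{t:step}
Suppose that Assumption~\ref{a:reg} and~\eqref{pilot} hold, and put $J_\Pi=G^\top\Pi G/N$. For every rule there is an event $\mathcal E$, holding w.h.p., on which $J_\Pi\succeq V_N^{-1}-CN^{-1/5}I\succeq cI$, and
\[
N\MSE(\hat\theta)=\E\big[J_\Pi^{-1}\mathbf 1_{\mathcal E}\big]+O(N^{-1/10}).
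\]
The constants do not depend on the rule.
\end{theorem}
Appendix~\ref{ap:step} gives the proof. No smoothness or stability is required of the rule, so any denoiser can be inserted.

\begin{corollary}\label{c:den}
If $\mathcal U$ contains the line parts of the columns of $\tilde G(\delta(u'))$ for a map $\delta:\R^{2m}\to\R^{2m}$, then
\[
N\MSE(\hat\theta)\preceq A_N^{-1}+C\big(N^{-1}\E|\delta(u')-s|^2+N^{-1/10}\big)I .
\]
\end{corollary}

\subsection{The linear-time estimator}
POOL-PnPL applies~\eqref{step} to the features outside $\mathcal I$, with the following rule. Divide $\R^6\times\R^2$ into cubes of side $\ell=N^{-1/40}$, and assign line $j$ to the cube containing $(w_j,u_j')$. Lines with $|u'_j|_\infty>1/\ell$ go to a single extra cell. Let $\mathcal U$ consist of the vectors $(f_{jk})$ that depend only on $k$ and on the cell of $j$. Its dimension is $O(\ell^{-10})=O(N^{1/4})$.

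For a limit $(\theta^*,\mu_p,\mu_l)$, let $\avg{\cdot}$ denote integration over $(w,s)\sim\mu_l$ and $u=s+\sigma_lz$, where $z\sim\mathcal N(0,I_2)$. Write $g(w,b)=a(w)+b\,\omega(w)$ for the function $g_e$ of the line $w$ at $\theta^*$. Put $\hat s=\E[s\mid w,u]$ and
\begin{equation}\label{J}
J=A^p+\sigma_l^{-2}\avg{\textstyle\sum_kg(w,\hat s_k)g(w,\hat s_k)^\top}.
\end{equation}

\begin{theorem}\label{t:main}
POOL-PnPL uses $O(N)$ arithmetic operations. Under Assumptions~\ref{a:reg} and~\ref{a:id}, it satisfies $N\MSE(\hat\theta)\preceq V_N+CN^{-1/10}I$. For every sequence of scenes with an identifiable limit, the following hold.
\begin{enumerate}
\item[(a)] $N\MSE(\hat\theta)\preceq J^{-1}+o(1)I$.
\item[(b)] $A^{-1}\preceq J^{-1}\preceq V$. For every $x\in\R^6$,
\[
x^\top Vx>x^\top A^{-1}x\quad\Longrightarrow\quad x^\top J^{-1}x<x^\top Vx .
\]
Moreover, $J=A$ if and only if $s$ is $\mu_l$-almost everywhere a function of $w$.
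\item[(c)] Let $\check\theta$ be any estimator, even one that knows the limit and the noise levels. There is a sequence of scenes with the same maps and the same limit along which $\liminf N\tr(W\MSE(\check\theta))\ge\tr(WJ^{-1})$.
\end{enumerate}
\end{theorem}
The proof is in Appendix~\ref{ap:main}. By (a) and (c), POOL-PnPL is minimax for all identifiable limits and all $W$ at once.

\subsection{Exact minimax risk for arbitrary endpoint classes}
A limiting distribution is only one kind of information about endpoints. They may also be tied together by junctions, repeated structure or occluding contours. We now allow an arbitrary constraint.

Fix the noise levels, a sequence of maps, reference poses $\theta_N^*$, and nonempty compact sets $S_N\subset\R^{2m}$. Suppose that Assumption~\ref{a:reg} holds at $(\theta_N^*,s)$ for all $s\in S_N$, with one $\kappa$. Put $S_N^\varepsilon=\{s:\operatorname{dist}(s,S_N)\le\varepsilon\sqrt N\}$. The local minimax risk is
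\[
\mathcal R_N(\varepsilon)=\inf_{\check\theta}\ \sup_{|\theta^o\ominus\theta_N^*|\le\eta,\ s\in S_N^\varepsilon}N\tr\big(W\MSE(\check\theta)\big).
\]
For a prior $\pi$ on $\R^{2m}$, let $s\sim\pi$, $u=s+\sigma_lz$ with $z$ standard Gaussian, and $\hat s=\E[s\mid u]$. With all derivatives taken at $\theta_N^*$, define
\begin{equation}\label{Jpi}
J_\pi=A_N^p+\frac1{N\sigma_l^2}\sum_e\E\big[g_e(\hat s_e)g_e(\hat s_e)^\top\big],\qquad
\Phi_N(\varepsilon)=\sup_{\pi\text{ on }S_N^\varepsilon}\tr(WJ_\pi^{-1}).
\end{equation}
The coordinates of $s$ may be arbitrarily dependent under $\pi$.

\begin{theorem}\label{t:class}
For every sufficiently small fixed $\varepsilon>0$,
\[
\Phi_N(\varepsilon/2)-o(1)\le\mathcal R_N(\varepsilon)\le\Phi_N(2\varepsilon)+o(1).
\]
Consequently,
\[
\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\mathcal R_N(\varepsilon)=\lim_{\varepsilon\downarrow0}\limsup_{N\to\infty}\Phi_N(\varepsilon),
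\]
and the same holds with $\liminf$. The upper bound is achieved by estimators of the form~\eqref{step}.
\end{theorem}

\begin{corollary}\label{c:class}
Write $A_N(s)$ for $A_N$ at $(\theta_N^*,s)$.
\begin{enumerate}
\item[(a)] If each $S_N$ is convex, the minimax risk is the worst-case CRB:
\[
\lim_{\varepsilon\downarrow0}\limsup_N\Big|\mathcal R_N(\varepsilon)-\max_{s\in S_N}\tr\big(WA_N(s)^{-1}\big)\Big|=0.
\]
\item[(b)] Suppose that $A_N(s)\to A$ uniformly on $S_N$. Then $\lim_{\varepsilon\downarrow0}\limsup_N\mathcal R_N(\varepsilon)=\tr(WA^{-1})$ if and only if
\[
\lim_{\varepsilon\downarrow0}\limsup_N\ \inf_\delta\sup_{s\in S_N^\varepsilon}\frac1N\E|\delta(s+\sigma_lz)-s|^2=0 .
\]
\end{enumerate}
\end{corollary}
Both results are proved in Appendix~\ref{ap:class}. Part (a) is an instance of the hardest-subproblem principle for convex classes~\cite{donoho}.

\begin{remark}
The rule in Theorem~\ref{t:class} depends on the class, the reference pose and the noise levels. It comes from a minimax argument, and we claim no running time for it. The linear-time guarantee is that of Theorem~\ref{t:main}.
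\end{remark}

\section{Analytical comparisons}
We report no experiments, and the exponents above have not been optimized. The following comparisons use the limiting formulas.

\emph{(1) Size of the gain.} For lines only, $A=A_0/\sigma_l^2$ with $A_0$ independent of the noise. Hence
\[
V=\sigma_l^2A_0^{-1}+\sigma_l^4A_0^{-1}\Omega A_0^{-1}.
\]
Jensen's inequality gives $J\succeq A_1/\sigma_l^2$, where $A_1$ is $A_0$ with $s$ replaced by $\E[s\mid w]$. If $A_1\succ0$, then $\tr V/\tr J^{-1}\ge c\,\sigma_l^2$, which is unbounded as the noise grows. At small noise the relative gain is only $O(\sigma_l^2)$, in agreement with~\cite{kanatani}. The improvement therefore matters when the noise is comparable to the lever arms.

\emph{(2) A one-parameter illustration.} Suppose that only the roll is unknown and all lines pass through the principal point, so that $g_e(b)=b$. If every $s_e$ equals $b$, then $J^{-1}$ is the CRB, and $V$ is larger by the factor $1+\sigma_l^2/b^2$. If the $s_e$ are $\pm\sigma_l$ with independent fair signs, then $\hat s=\sigma_l\tanh(u/\sigma_l)$. In that case $A^{-1}:J^{-1}:V\approx1:1.8:2$, so the optimum lies strictly between the two classical benchmarks.

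\section{Conclusion}
The accuracy of pose estimation from lines is governed by how well the endpoints can be denoised along their lines. This gives the exact local minimax risk for every endpoint class. It also gives a linear-time estimator that improves on ML and is minimax for every identifiable limiting scene. Computing the optimal rule efficiently for strongly dependent endpoint classes remains open.

\appendices
\section{Proof of Proposition~\ref{p:ml}}\label{ap:ml}
Assumption~\ref{a:reg}(b) follows from $A_N\to A\succ0$ and the bound on $|s_e|$. The polynomial $F^o$ has convergent coefficients and vanishes to second order at $\theta^o$. Its quadratic term there is
\[
\frac1N\sum_id_i^2|D_ih|^2+\frac1N\sum_e|[\bar l_e]_{1:2}|^2\big(g_e(s_e)^\top h\big)^2\ge c\,h^\top A_Nh .
\]
Its third derivatives are bounded, so it grows quadratically within a fixed radius. On the rest of $\Theta$ it is bounded below, by uniform convergence to $F^*$. This gives Assumption~\ref{a:id}.

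Since $|\nu_e|=1$, $\E L$ differs from the noise-free objective by a constant. Hence $\E\nabla^2L(\theta^o)=NA_N$. Let $z_e^\perp,z_e^\parallel$ be the normal and tangential components of $z_e$. By~\eqref{grad},
\[
\nabla L(\theta^o)=-\sigma_p^{-1}\sum_iD_i^\top z_i+\sigma_l^{-1}\sum_ez_e^\perp\big(g_e(s_e)+\sigma_lz_e^\parallel\omega_e\big).
\]
The summands are independent and centered, with bounded moments, and the covariance of the sum is $N(A_N+\Omega_N)$. So $\nabla L(\theta^o)/\sqrt N\Rightarrow\mathcal N(0,A+\Omega)$. Also, $\nabla^2L(\theta^o)/N\to A$ in probability, and the third derivatives are $O_p(N)$ uniformly near $\theta^o$. Taylor expansion of the stationarity equation gives the limit law.

Rolling the camera about its optical axis turns every $\nu_e$ at unit rate. This motion has the bounded tangent vector $h_0=(R^\top\mathbf e_3,\mathbf e_3\times t)$, so $\omega_e^\top h_0=1$. Under Assumption~\ref{a:reg}(a), we obtain
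\begin{equation}\label{omega}
c\le|\omega_e|\le C .
\end{equation}
Thus $\Omega\ne0$ when $\mu_l\ne0$.

\section{Proof of Theorem~\ref{t:pilot}}\label{ap:pilot}
The polynomial $F_\iota-\E F_\iota$ has a fixed number of coefficients. Each is $N^{-5/6}$ times a sum of at most $N$ independent centered terms, whose $q$th absolute moments are at most $N^{-1/6}q!\,C^q$. By Bernstein's inequality, all coefficients are $O(N^{-5/12}\sqrt{\log N})=o(\eta)$ w.h.p. On this event, $F_\iota-F_\iota^o-\sigma_\iota^2Z_\iota$ has supremum norm and Lipschitz constant at most $\eta$ on $\Theta$.

Since $F_\iota^o\ge0$, the value $\lambda=\sigma_\iota^2$ is feasible, so $\tilde\sigma_\iota^2\ge\sigma_\iota^2$. Evaluating the constraint at $\theta^o$ gives $(\tilde\sigma_\iota^2-\sigma_\iota^2)Z_\iota(\theta^o)\le2\eta$. Now $Z_p(\theta^o)\ge cn/N$, $Z_l(\theta^o)\ge cm/N$ and $|s|^2\le Cm$. The second bound in~\eqref{pilot} follows.

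The Lipschitz constants of $Z_p$ and $Z_l$ are $O(n/N)$ and $O(m/N)$. So the objective defining $\tilde\theta$ differs from $F^o$ by a $C\eta$-Lipschitz function. Comparing its values at $\tilde\theta$ and $\theta^o$ gives
\[
\kappa|\tilde\theta\ominus\theta^o|^2\le F^o(\tilde\theta)\le C\eta|\tilde\theta\ominus\theta^o|,
\]
which is the first bound.

\section{Proofs of Theorem~\ref{t:step} and Corollary~\ref{c:den}}\label{ap:step}
\emph{Linearization.} Put $h=\theta^o\ominus\tilde\theta$ and $\tilde s_e=\tau_e(\tilde\theta)^\top y_e^o$. Then $|\tilde s-s|\le C\eta\sqrt N$. By~\eqref{pilot},
\begin{equation}\label{Gclose}
|\tilde G(\tilde s)-G|\le C\eta\sqrt N+C\sqrt{\eta N}\le CN^{3/10}.
\end{equation}
The noise-free residuals vanish at $\theta^o$. Expanding them around $\tilde\theta$ with~\eqref{grad} gives $r=\tilde G(\tilde s)h+O(\eta^2\sqrt N)+\Lambda z^\perp$. Here $\Lambda$ is diagonal, with entries $\sigma_p/\tilde\sigma_p$ and $\sigma_l/\tilde\sigma_l$. The standard Gaussian vector $z^\perp$ collects the point noise and, up to sign, the normal endpoint noise in the pilot frame. Hence
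\begin{equation}\label{lin}
r=Gh+\rho+\Lambda z^\perp,\qquad|\rho|\le CN^{-1/10}.
\end{equation}
Also $u=\tilde s+\sigma_lz^\parallel$. By isotropy, $z^\parallel$ is standard Gaussian and independent of $z^\perp$.

\emph{The projected Jacobian.} Gaussian regression in~\eqref{split} gives
\[
u''-\tilde s=\beta(u'-\tilde s)+\chi,\qquad\beta=\frac{\sigma_l^2-\tilde\sigma_l^2}{\sigma_l^2+\alpha^2\tilde\sigma_l^2}.
\]
The vector $\chi$ is centered Gaussian, independent of $u'$, and has covariance at most $C\alpha^{-2}I$.

By~\eqref{pilot}, $\beta^2m\le C\eta N$. So $|\beta(u'-\tilde s)|\le CN^{3/10}$ w.h.p. Given $u'$ and the rule's random numbers, $\Pi$ is fixed. The contribution of $\chi$ to each column of $\hat G$ is then Gaussian in a space of dimension at most $N^{1/3}+6$. Its norm is at most $C\alpha^{-1}N^{1/6}\le CN^{3/10}$ w.h.p. With~\eqref{Gclose}, we get w.h.p.
\begin{equation}\label{Ghat}
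|\hat G-\Pi G|\le CN^{3/10},\qquad\hat G^\top\hat G/N=J_\Pi+O(N^{-1/5}).
\end{equation}

\emph{Comparison with ML.} Let $G'=\tilde G(u')$. The entries of $u'-\tilde s$ are independent $\mathcal N(0,\sigma_l^2+\alpha^2\tilde\sigma_l^2)$ variables, and $\alpha^2=N^{-1/5}$. Concentration, \eqref{pilot} and~\eqref{Gclose} give w.h.p.
\[
G^\top G'/N=A_N+O(N^{-1/5}),\qquad G'^\top G'/N=A_N+\Omega_N+O(N^{-1/5}).
\]
The columns of $G'$ lie in the range of $\Pi$. Apply~\eqref{proj} with $y=Gx$ and $f=G'(A_N+\Omega_N)^{-1}A_Nx$. This yields $J_\Pi\succeq V_N^{-1}-CN^{-1/5}I\succeq cI$.

Let $\mathcal E$ be the intersection of the events above. It is determined by $u$, $\xi$ and the rule's random numbers, so it is independent of $z^\perp$.

\emph{The error.} On $\mathcal E$, the matrix $B=\sqrt N(\hat G^\top\hat G)^{-1}\hat G^\top$ has bounded norm. Since $\Pi\hat G=\hat G$, \eqref{lin} gives
\[
\sqrt N(\hat h-h)=B\big[(\Pi G-\hat G)h+\rho\big]+B\Lambda z^\perp .
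\]
The first term is $O(N^{-1/10})$ by~\eqref{Ghat}. The second is conditionally centered Gaussian with covariance $B\Lambda^2B^\top$.

The line block of $\hat G$ has squared norm at most $C(m+|s|^2+N^{3/5})$, and its point block has squared norm at most $Cn$. So~\eqref{pilot} gives $\hat G^\top(\Lambda^2-I)\hat G=O(N^{3/5})$. Therefore $B\Lambda^2B^\top=J_\Pi^{-1}+O(N^{-1/5})$.

On $\mathcal E$, the safeguard $|\hat h|>1$ is triggered with conditional probability at most $Ce^{-cN}$. By~\eqref{chart}, passing from $\hat h-h$ to $\hat\theta\ominus\theta^o$ changes the normalized second moment by $O(\eta)$. The error is always bounded, so $\mathcal E^c$ contributes $O(N^{-1})$. This proves the theorem.

For the corollary, $A_N-J_\Pi=G^\top(I-\Pi)G/N$. By~\eqref{Gclose},
\[
|(I-\Pi)G|\le|G-\tilde G(\delta(u'))|\le CN^{3/10}+C|\delta(u')-s|.
\]
On $\mathcal E$ we have $|J_\Pi^{-1}-A_N^{-1}|\le C|A_N-J_\Pi|$, and the claim follows.

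\section{A lower bound for arbitrary priors}
\begin{lemma}\label{l:lb}
Let the map satisfy Assumption~\ref{a:reg}(a) at a pose $\theta^*$. Let $\pi$ be supported in $\{|s|^2\le CN\}$, and define $J_\pi$ by~\eqref{Jpi} at $\theta^*$. For every estimator $\check\theta$, there is a scene with $|\theta^o\ominus\theta^*|\le\eta$ and with endpoint vector within sup-norm distance $C\eta$ of $\operatorname{supp}\pi$, at which
\[
N\tr\big(W\MSE(\check\theta)\big)\ge(1-C\eta)\tr\big(W(J_\pi+CN^{-1/5}I)^{-1}\big).
\]
\end{lemma}
\begin{IEEEproof}
Draw $h$ from the product cosine-squared density on the cube of half-width $\eta/\sqrt6$. Its information matrix is $O(N^{4/5})$. Draw $s\sim\pi$ independently. Use the pose $\theta^*\oplus h$ and the endpoint positions $s_e+t_e(h)$, where
\[
t_e(h)=-c_e(\theta^*)\,\omega_e(\theta^*)^\top h=O(\eta).
\]
All gradients below are in this chart, in which~\eqref{grad} still holds.

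Put $U_e=u_e(\theta^*\oplus h)-t_e(h)$ and $v_e=v_e(\theta^*\oplus h)$. The map $y_e\mapsto(U_e,v_e)$ is an isometry. Given $h$, the vectors $U$ and $v$ are independent, $v\sim\mathcal N(0,\sigma_l^2I)$, and $U$ has the density $f$ of $s+\sigma_lz$. The line log-likelihood is therefore $\log f(U)-|v|^2/(2\sigma_l^2)$, up to a constant.

Differentiating under the integral gives Tweedie's identity $\sigma_l^2\partial_e\log f(U)=\hat s_e(U)-U_e$. By~\eqref{grad} and the choice of $t_e$, we have $\nabla U_e=-v_e\omega_e+b_e$, with deterministic $b_e=O(\eta)$. The line score is thus
\[
-\sigma_l^{-2}\sum_ev_e\,g_e\big(\hat s_e(U)+t_e\big)+\sigma_l^{-2}\sum_eb_e\big(\hat s_e(U)-U_e\big).
\]
The two sums are uncorrelated. The second equals $-\sigma_l^{-1}\E[\sum_eb_ez_e\mid U]$, so its covariance is $O(N\eta^2)$. Adding the points and using $\E|\hat s|^2\le CN$, we find $I(h)\preceq N(J_\pi+C\eta I)$. The van Trees inequality now gives, for every $\check h$,
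\[
N\,\E(\check h-h)^\top W(\check h-h)\ge\tr\big(W(J_\pi+CN^{-1/5}I)^{-1}\big).
\]

Take $\check h=\check\theta\ominus\theta^*$ if this has norm at most $C_1\eta$, and $\check h=0$ otherwise. For $C_1$ large enough, the loss of $\check\theta$ is at least $1-C\eta$ times the loss of $\check h$. This follows from~\eqref{chart} in the first case and from the triangle inequality in the second. Finally, some scene has risk at least the average.
\end{IEEEproof}

\section{Proof of Theorem~\ref{t:main}}\label{ap:main}
\emph{Complexity.} We count arithmetic operations, rounding and random draws at unit cost. The pilot polynomials are accumulated in $O(N)$ operations. The pilot problems are semialgebraic and of fixed size. Bisection solves them to accuracy $1/N$, which preserves~\eqref{pilot}, with $O(\log N)$ decisions of constant cost~\cite{bpr}. Projection onto $\mathcal U$ is averaging within cells. The six additional vectors are handled by Gram--Schmidt orthogonalization. The total is $O(N)$.

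\emph{The uniform bound.} W.h.p., $|\mathcal I|\le2N^{5/6}$ and~\eqref{pilot} holds. Condition on the pilot set and its measurements. The remaining features are independent of them, and their matrices $A_N,\Omega_N$ differ from the original ones by $O(N^{-1/6})$. Theorem~\ref{t:step} applies to these features and gives the bound. Pilot failure contributes $O(N^{-1})$, because $\Theta$ is compact.

\emph{Part (a).} Fix $x\in\R^6$ and $\zeta>0$. Choose continuous, compactly supported functions $\varphi_1,\varphi_2$ of $(w,u)$ with
\[
\avg{\textstyle\sum_k\big(\varphi_k-x^\top g(w,\hat s_k)/\sigma_l\big)^2}\le\zeta .
\]
Let $f_{jk}$ be the value of $\varphi_k$ at the center of the cell of line $j$, and zero on the extra cell. Then $f\in\mathcal U$, and~\eqref{proj} gives
\[
x^\top J_\Pi x\ge x^\top A_N^px+\frac1N\sum_e\big(2f_e\,x^\top g_e(s_e)/\sigma_l-f_e^2\big).
\]
We have $\ell\to0$ and $|u'_e-s_e-\sigma_lz_e^\parallel|\le C\eta+C\alpha|\xi_e|$. By uniform continuity, replacing $f_{jk}$ by $\varphi_k(w_j,s_j+\sigma_lz_j^\parallel)$ changes the average by $o_p(1)$. The new terms are bounded and independent across lines. Chebyshev's inequality and weak convergence show that the right side tends in probability to
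\[
x^\top A^px+\avg{\textstyle\sum_k\big(2\varphi_k\,x^\top g(w,s_k)/\sigma_l-\varphi_k^2\big)}\ge x^\top Jx-\zeta .
\]
The last inequality follows by conditioning on $(w,u)$. Since $J_\Pi$ is bounded, a finite net of unit vectors $x$ gives $J_\Pi\succeq J-o_p(1)I$. The matrices $J_\Pi^{-1}\mathbf 1_{\mathcal E}$ are bounded, so Theorem~\ref{t:step} gives (a).

\emph{Part (b).} We have
\[
A-J=\sigma_l^{-2}\avg{\textstyle\sum_k(s_k-\hat s_k)^2\omega\omega^\top}\succeq0 .
\]
By~\eqref{omega}, this vanishes exactly when $s=\hat s$ almost everywhere. The Gaussian likelihood is positive, so that happens exactly when the law of $s$ given $w$ is degenerate.

Next, $g(w,u_k)$ is a function of $(w,u)$, and $u_k-s_k$ is centered noise. Hence
\[
\avg{g(w,u_k)g(w,\hat s_k)^\top}=\avg{g(w,u_k)g(w,s_k)^\top}=\avg{g(w,s_k)g(w,s_k)^\top}.
\]
For all $y,y'\in\R^6$, it follows that
\begin{multline*}
(y-y')^\top A^p(y-y')+\sigma_l^{-2}\avg{\textstyle\sum_k\big(y^\top g(w,u_k)-y'^\top g(w,\hat s_k)\big)^2}\\
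=y^\top(A+\Omega)y-2y^\top Ay'+y'^\top Jy' .
\end{multline*}
The left side is nonnegative, so minimizing over $y$ gives $J\succeq V^{-1}\succ0$.

Now take $y=A^{-1}x$ and $y'=J^{-1}x$. The right side becomes $x^\top Vx-x^\top J^{-1}x$. If it vanishes, then $y^\top g(w,u_k)$ is essentially bounded, because $\hat s$ is bounded. But $u_k$ is unbounded given $w$. So $\omega^\top y=0$ almost everywhere, and $x^\top Vx=x^\top A^{-1}x$.

\emph{Part (c).} Fix $\zeta>0$. Partition the range of $w$ into finitely many cells of diameter at most $\zeta$, with $\mu_l$-null boundaries. Under $\pi_N$, draw the pairs $s_j$ independently from the law of $s$ under $\mu_l$ given the cell of $w_j$. Use $s_j=0$ on null cells. The resulting empirical measure converges in probability to a measure within bounded-Lipschitz distance $\zeta$ of $\mu_l$.

Under $\pi_N$, the posterior mean of $s_j$ depends only on its cell and on $u_j$. Freezing the argument $w$ of $g$ at one point per cell changes $J_{\pi_N}$ and $J$ by $O(\zeta)$. After this change, the limit of $J_{\pi_N}$ uses conditioning on the cell and $u$, whereas $J$ uses conditioning on $(w,u)$. Jensen's inequality gives $J_{\pi_N}\preceq J+(C\zeta+o(1))I$.

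Now condition $\pi_N$ on its empirical measure being within $2\zeta$ of $\mu_l$. This changes the prior by $o(1)$ in total variation. By~\eqref{proj}, $x^\top J_\pi x$ is a supremum, over denoisers with bounded entries, of expectations of uniformly bounded functions. So $J_{\pi_N}$ changes by $o(1)$.

Lemma~\ref{l:lb} supplies scenes with normalized risk at least $\tr(W(J+C\zeta I)^{-1})-o(1)$. Their poses tend to $\theta^*$, their endpoints are bounded, and their empirical measures are within $2\zeta+o(1)$ of $\mu_l$. Letting $\zeta\to0$ sufficiently slowly with $N$ proves (c).

\section{Proofs of Theorem~\ref{t:class} and Corollary~\ref{c:class}}\label{ap:class}
Write $\sigma=\sigma_l$. Let $Y(b)$ be the $2m\times6$ matrix with rows $g_e(b_e)^\top/(\sigma\sqrt N)$ at $\theta_N^*$. Then
\[
A_N(s)=A_N^p+Y(s)^\top Y(s),\qquad J_\pi=A_N^p+\E\,Y(\hat s)^\top Y(\hat s).
\]
The matrix $A_N$ is Lipschitz in the pose and in $s/\sqrt N$ on the relevant bounded set. So for small $\varepsilon$, Assumption~\ref{a:reg} holds with a smaller constant for all scenes considered below.

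\emph{Lower bound.} Apply~\eqref{proj} to $Y(s)x$ with $f=\lambda Y(u)x$, where $0<\lambda<1$. This gives
\[
J_\pi\succeq(2\lambda-\lambda^2)\E A_N(s)-\lambda^2\Omega_N\succeq cI
\]
for a small constant $\lambda$ and every prior on $S_N^{2\varepsilon}$. Now apply Lemma~\ref{l:lb} to a prior on $S_N^{\varepsilon/2}$. The scene it supplies has its endpoint vector in $S_N^\varepsilon$ for large $N$. Its risk is at least $\tr(WJ_\pi^{-1})-o(1)$, uniformly in $\pi$.

\emph{Upper bound.} We use~\eqref{step} with $\tilde\theta=\theta_N^*$ and the true noise levels. Fix $\zeta\in(0,1)$. The constants $C,C_1$ below do not depend on $\zeta$.

\emph{Step 1: denoisers that are good on average.} Let $T=S_N^{2\varepsilon}$, and let $\mathcal B$ be a centered ball of radius $C\sqrt N$ that contains $T$. For $|X|\le C$, define
\[
\Gamma_X(s,b)=2\langle Y(s)X,Y(b)X\rangle-|Y(b)X|^2,\qquad\gamma(X)=\inf_{\pi\text{ on }T}\E|Y(\hat s)X|^2 .
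\]
On $\mathcal B\times\mathcal B$, the function $\Gamma_X$ is bounded by $C$. It is concave in $b$ and $C/\sqrt N$-Lipschitz in $s$.

For measurable $\delta:\R^{2m}\to\mathcal B$, the payoff $\E_\pi\Gamma_X(s,\delta(s+\sigma z))$ is concave in $\delta$. It is affine and weakly continuous in $\pi$. By~\eqref{proj}, its maximum over $\delta$ is $\E|Y(\hat s)X|^2$. The minimax theorem therefore provides $\delta_X$ with
\begin{equation}\label{mm}
\E\,\Gamma_X\big(s,\delta_X(s+\sigma z)\big)\ge\gamma(X)-\zeta\qquad\text{for all }s\in T .
\end{equation}

\emph{Step 2: a bounded list succeeds with probability near one.} The gain in~\eqref{mm} need not concentrate, since $\delta_X$ is arbitrary. We therefore call $\delta_X$ several times. Put $b_0=\min(\varepsilon/2,\zeta)$, draw independent standard Gaussian vectors $\xi_1,\dots,\xi_K$, and form the candidates $\delta_X(u'+b_0\xi_q)$.

Let the true scene have $s\in S_N^\varepsilon$ and $|\theta^o\ominus\theta_N^*|\le\eta$. Take $\tilde s$ as in Appendix~\ref{ap:step}. Then
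\[
u'+b_0\xi_1=s'+\sigma z^\parallel,\qquad s'=\tilde s+\alpha\sigma\xi+b_0\xi_1 .
\]
With probability $1-o(1)$, uniformly in the scene, $|s'-s|\le(\sqrt2\,b_0+o(1))\sqrt N$. On this event $s'\in T$. Apply~\eqref{mm} conditionally on $s'$, and use the Lipschitz bound. For large $N$,
\[
\E\,\Gamma_X\big(\tilde s,\delta_X(u'+b_0\xi_1)\big)\ge\gamma(X)-C_1\zeta .
\]
Define
\[
\mathcal A=\{y:\Gamma_X(\tilde s,\delta_X(y))\ge\gamma(X)-(C_1+1)\zeta\},\qquad f(y)=\Prob(y+b_0\xi_1\in\mathcal A).
\]
Since $\Gamma_X$ is bounded, $\E f(u')\ge2p$ for some $p=p(\zeta)>0$. Hence $\Prob(f(u')\ge p)\ge p$.

Fix $\zeta'>0$, and apply Gaussian concentration to the distance from $u'$ to $\{f\ge p\}$. There is $t=t(p,\zeta')$, independent of the dimension, such that this distance is less than $t$ with probability at least $1-\zeta'$.

The likelihood ratio of $\mathcal N(y_0,b_0^2I)$ to $\mathcal N(y,b_0^2I)$ has second moment $e^{|y-y_0|^2/b_0^2}$. By Cauchy--Schwarz,
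\[
f(y)\ge f(y_0)^2e^{-|y-y_0|^2/b_0^2}.
\]
So $f(u')\ge p'=p^2e^{-t^2/b_0^2}$ with probability at least $1-\zeta'$. Choose $K$ with $(1-p')^K\le\zeta'$. This $K$ does not depend on $N$ or on the scene. With probability at least $1-2\zeta'$, some $u'+b_0\xi_q$ lies in $\mathcal A$.

\emph{Step 3: the risk.} Take a finite $\zeta$-net of the ball $|X|\le C$. The radius is chosen so that the ball contains $J_\Pi^{-1}W^{1/2}$ on $\mathcal E$, which is possible for all rules by Theorem~\ref{t:step}. Let $\mathcal U$ be spanned by the columns of all matrices $Y(\delta_X(u'+b_0\xi_q))$, for $X$ in the net and $q\le K$. Its dimension is bounded independently of $N$.

Choose $\zeta'$ small enough for a union bound over the net. By Step~2 and~\eqref{proj}, with probability at least $1-\zeta$, every net point satisfies
\[
|\Pi_{\mathcal V}Y(\tilde s)X|^2\ge\gamma(X)-C\zeta ,
\]
where $\Pi_{\mathcal V}$ projects onto $\mathcal V$. Also, $J_\Pi=A_N^p+Y(\tilde s)^\top\Pi_{\mathcal V}Y(\tilde s)+O(\eta)$.

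On this event and $\mathcal E$, let $X$ be a net point nearest to $J_\Pi^{-1}W^{1/2}$. Using~\eqref{var} twice, we obtain
\begin{align*}
\tr(WJ_\Pi^{-1})&\le2\tr(W^{1/2}X)-\tr(X^\top A_N^pX)-\gamma(X)+C\zeta\\
&=\sup_{\pi\text{ on }T}\{2\tr(W^{1/2}X)-\tr(X^\top J_\pi X)\}+C\zeta\\
&\le\Phi_N(2\varepsilon)+C\zeta .
\end{align*}
On the rest of $\mathcal E$, the matrix $J_\Pi^{-1}$ is bounded, and the probability is at most $\zeta$. Theorem~\ref{t:step} gives $\mathcal R_N(\varepsilon)\le\Phi_N(2\varepsilon)+C\zeta+o(1)$. Since $\zeta$ is arbitrary, the upper bound follows. The limits in $\varepsilon$ exist by monotonicity.

\emph{The corollary.} If $S_N$ is convex, so is $S_N^\varepsilon$. Jensen's inequality gives $J_\pi\succeq A_N(\E s)$, with equality for point masses. Thus
\[
\Phi_N(\varepsilon)=\max_{s\in S_N^\varepsilon}\tr\big(WA_N(s)^{-1}\big).
\]
This is within $C\varepsilon$ of the maximum over $S_N$, which proves (a).

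For (b), write
\[
J_\pi=\E A_N(s)-\frac1{N\sigma^2}\sum_e\E(s_e-\hat s_e)^2\,\omega_e\omega_e^\top .
\]
The first term is $A+O(\varepsilon)+o(1)$. By~\eqref{omega}, the trace of the subtracted term is between constant multiples of $\E|s-\hat s|^2/N$. Since $cI\preceq J_\pi\preceq CI$, the excess $\tr(WJ_\pi^{-1})-\tr(WA^{-1})$ is also between constant multiples of $\E|s-\hat s|^2/N$, up to $O(\varepsilon)+o(1)$.

Denoisers may be projected onto $\mathcal B$ without increasing their risk. The minimax theorem then shows that $\sup_\pi\E|s-\hat s|^2$ is the minimax denoising risk on $S_N^\varepsilon$. Theorem~\ref{t:class} completes the proof.

\end{document}
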